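# Order Axioms for Clustering-Quality Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg proved that no clustering function is scale invariant, rich and consistent. Ackerman and Ben-David proved that the analogous axioms for clustering-quality measures, together with isomorphism invariance, can all be satisfied. Their consistency axiom, however, constrains the value of one clustering at a time. It does not say which other clusterings may move past a clustering when the data is changed in its favor.

We show that their four axioms remain satisfiable under the further demand that such a change lets a clustering be overtaken *only by its own refinements*. The demand applies to every clustering, whether or not it is the best one. Our measure is explicit, continuous and strictly consistent, and it can be maximized in polynomial time. A dual measure allows only coarsenings to overtake.

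Neither guarantee can be extended by even one pair of clusterings. On five or more points, every continuous measure with either guarantee must compare non-nested clusterings by sums of powers of distances. Finally, when only the best clustering is to be protected, we determine exactly which protections are compatible with the four axioms.

## 1 Introduction

Kleinberg [5] asked three things of a function that maps distances to a partition. It should ignore the unit of measurement, it should be able to output any partition, and it should keep its output after a *consistent change*, one that shrinks distances inside clusters and stretches distances across them. He proved that no function does all three.

Ackerman and Ben-David [1] replied by axiomatizing *clustering-quality measures* (CQMs), which assign a score to each clustering of a data set. Their main theorem says that scale invariance, richness, consistency and isomorphism invariance are jointly satisfiable for CQMs. The contradiction disappears because their version of consistency asks only that the score of a clustering not drop. Kleinberg's version compares a clustering with its rivals, and that comparison is given up altogether.

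We show that most of it can be kept. The four axioms are compatible with the requirement that a consistent change preserves the standing of a clustering against every rival other than its refinements. They are also compatible with the same requirement for coarsenings. On $n$ points, our measures let at most $n-3$ of the exponentially many rivals overtake a clustering in any one change. We prove that neither the set of exceptions nor the number $n-3$ can be reduced.

Since [1], other measures have been shown to satisfy the four axioms, including the medoid silhouette [8] and neighborhood stability [11]. Van Laarhoven and Marchiori [7] moved the axioms to weighted graphs and showed that continuity and locality can be added. They also considered an axiom on pairs of clusterings, *relative monotonicity*. It covers only changes that favor one clustering while disfavoring the other, so it already follows from the consistency axiom of [1]. Our axioms also cover changes that help both clusterings, which are the changes behind Kleinberg's theorem.

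The closest earlier results concern clustering functions. The idea of exempting refinements is Kleinberg's. He observed in [5] that if the output may be replaced by a refinement, the impossibility is avoided once the partition into singletons is dropped from the range. He also used the sum-of-pairs objective to satisfy his consistency axiom on any family of pairwise non-nested partitions. Other routes fix the number of clusters [13], require consistency only when that number is unchanged [2], or output a hierarchy [6]. These results constrain a selected output. Ours constrains the whole ranking of clusterings, through a single rich score that also obeys the axioms of [1].

*Paper outline:* Sections 2 and 3 fix notation and recall the axioms of [1]. Section 4 introduces the order axioms and proves the main theorem. Section 5 shows that the theorem is optimal and describes the measures that satisfy it. Section 6 treats the case in which only the best clustering is protected.

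## 2 Definitions and Notation

Let $X$ be a set of $n\ge 3$ points, and let $E$ be the set of its $N=\binom n2$ unordered pairs, called *edges*. A *distance function* is a map $d:E\to(0,\infty)$. As in [1, 5], the triangle inequality is not assumed.

We identify a partition of $X$ with its set of within-cluster edges. A *clustering* always means a non-trivial partition, so that $\emptyset\ne C\ne E$, and $|C|$ counts edges. If $D\subsetneq C$, then $D$ is a *refinement* of $C$, $C$ is a *coarsening* of $D$, and the two are *nested*. Two clusterings *cross* if neither contains the other. A *chain* is a family of pairwise nested clusterings. The longest chains have $n-2$ members.

A distance function $d'$ is a *$C$-consistent variant* of $d$ if $d'\le d$ on $C$ and $d'\ge d$ on $E\setminus C$. For $K>1$, the clustering $C$ is *$K$-separated* in $d$ if $d(f)\ge K\,d(e)$ for all $e\in C$ and $f\notin C$.

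A *measure* $m$ assigns a non-negative real $m(C,d)$ to each clustering and distance function, with larger values better. We call $C$ *best* at $d$ if $m(C,d)>m(D,d)$ for every clustering $D\ne C$. We write
$$\sigma_{C,D}(d)=\operatorname{sgn}\big(m(C,d)-m(D,d)\big).$$
When $d$ is understood, $C\succ D$ means $\sigma_{C,D}=1$, and $C\approx D$ means $\sigma_{C,D}=0$.

## 3 The Axioms of Ackerman and Ben-David

We refer to the following as *the four axioms*.

**Definition 1** (Scale Invariance). *$m(C,\lambda d)=m(C,d)$ for all $C$, $d$ and $\lambda>0$.*

**Definition 2** (Consistency). *$m(C,d')\ge m(C,d)$ whenever $d'$ is a $C$-consistent variant of $d$.*

**Definition 3** (Richness). *Every clustering is best at some distance function.*

**Definition 4** (Isomorphism Invariance). *$m(\pi C,d)=m(C,d)$ for every permutation $\pi$ of $X$ that preserves $d$.*

**Theorem 1** (Ackerman and Ben-David, [1]). *Some measure satisfies the four axioms.*

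*Discussion:* The case made in [1] against Kleinberg's consistency axiom rests on an example in which a consistent change makes a coarser clustering more convincing than the original. Such an example supports an exception for nested rivals. The four axioms allow much more.

Take Dunn's index in its usual form, the shortest between-cluster distance divided by the longest within-cluster distance. On four points, let $C=\{13,24\}$ and $D=\{12,34\}$, and put
$$d(12)=1,\quad d(34)=3,\quad d(13)=d(24)=2,\quad d(14)=d(23)=t.$$
At $t=1$, the index is $1/2$ for $C$ and $1/3$ for $D$. Raising $t$ to $2$ is a $C$-consistent change, after which the values are $1/2$ and $2/3$. So $C$ has lost to a clustering that crosses it, through a change to edges on which the two agree. The Weakest Link measure of [1] behaves in the same way here.

## 4 Order Axioms for Clustering-Quality Measures

### 4.1 Order Consistency

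**Definition 5** (Protection). *Let $d'$ be a $C$-consistent variant of $d$. A clustering $D$ overtakes $C$ in this change if $\sigma_{C,D}(d')<\sigma_{C,D}(d)$. A measure protects $C$ from $D$ if there is no $C$-consistent change in which $D$ overtakes $C$.*

Thus a protected lead remains a lead, and a protected tie cannot become a loss.

**Definition 6** (Refinement Order Consistency). *Every clustering is protected from all clusterings other than its refinements.*

**Definition 7** (Coarsening Order Consistency). *Every clustering is protected from all clusterings other than its coarsenings.*

We also ask that the measure respond to every distance, and do so without jumps.

**Definition 8** (Strict Consistency and Continuity). *A measure is strictly consistent if $m(C,d')>m(C,d)$ whenever $d'\neq d$ is a $C$-consistent variant of $d$. It is continuous if $m(C,\cdot)$ is continuous for each $C$.*

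Our main result strengthens Theorem 1.

**Theorem 2.** *For every $n\ge3$, there is a measure that satisfies the four axioms, Strict Consistency, Continuity and Refinement Order Consistency, and for which at most $n-3$ clusterings overtake $C$ in any $C$-consistent change. The same is true with Coarsening Order Consistency in place of Refinement Order Consistency.*

The two halves are Theorems 3 and 4 below.

To see what order consistency provides, fix any list of candidate clusterings, and select a candidate of highest quality, breaking ties by a fixed order. Under Refinement Order Consistency, a consistent change can replace the selection only by a refinement. If no two candidates are nested, for example if all have $k$ clusters, the selection does not change at all. One measure therefore yields Kleinberg's consistency, or his refinement version of it, for all lists at once.

### 4.2 Promoted Cut

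Ranking clusterings by cut weight protects all crossing pairs. It is not rich, since merging clusters always lowers the cut. We repair this by giving a bonus to a clustering only when it already beats every clustering that crosses it.

*Throughout this subsection, $C$ and $D$ may be any non-empty proper subsets of $E$.* We use this generality in Section 4.3. Let
$$A(C,d)=\sum_{e\in C}d(e),\qquad B(C,d)=\sum_{e\notin C}\frac1{d(e)},\qquad T(d)=\sum_{e\in E}\frac1{d(e)},\qquad \Delta(d)=\max_{e\in E}d(e).$$
We omit arguments that are clear from the context.

**Definition 9** (Promoted Cut). *Let $Q(C,d)=\max\{-B,\ 1/A-2B\}$. The Promoted Cut of $C$ is*
$$PC(C,d)=\begin{cases}1+Q/T&\text{if }Q\le0,\\ 1+Q\,\Delta&\text{if }Q>0.\end{cases}$$

Since $Q\ge -B>-T$, the measure is positive. For fixed $d$ it is a strictly increasing function of $Q$, so $PC$ and $Q$ rank clusterings in the same way.

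Call $C$ *tight* in $d$ if $AB<1$. A tight $C$ has $Q=1/A-2B>-B$, and any other $C$ has $Q=-B$.

**Lemma 1.** *Suppose that $C$ is tight in $d$.*

1. *$C$ is tight in every $C$-consistent variant of $d$.*
2. *Every edge in $C$ is shorter than every edge outside $C$. Hence the sets that are tight in $d$ are pairwise nested.*
3. *If $C\not\subseteq D$, then $B(D)>B(C)$.*

*Proof.* A consistent change increases neither $A$ nor $B$, which gives the first claim. For $e\in C$ and $f\notin C$ we have $d(e)/d(f)\le AB<1$, which gives the second. For the third, take $e\in C\setminus D$. Then $B(D)\ge 1/d(e)\ge 1/A(C)>B(C)$. $\square$

**Lemma 2.** *Promoted Cut satisfies Refinement Order Consistency. Moreover, if $D$ overtakes $C$ in a change from $d$ to $d'$, then $D$ is tight in $d'$.*

*Proof.* Let $d'$ be a $C$-consistent variant of $d$.

*Crossing rivals:* Suppose that $C$ and $D$ cross. We claim that at every distance function,
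$$\sigma_{C,D}=\operatorname{sgn}\big(B(D)-B(C)\big)=\operatorname{sgn}\Big(\sum_{e\in C\setminus D}\frac1{d(e)}-\sum_{e\in D\setminus C}\frac1{d(e)}\Big).\tag{1}$$
This is immediate if neither set is tight. If $C$ is tight, then by Lemma 1, $D$ is not tight and
$$Q(C)>-B(C)>-B(D)=Q(D),$$
so both sides equal $1$. The case of tight $D$ is symmetric. A $C$-consistent change cannot decrease the right side of (1), so $C$ is protected from $D$.

*Coarser rivals:* Suppose that $C\subsetneq D$, and put
$$s=\sum_{e\in D\setminus C}\frac1{d(e)}=B(C)-B(D),\qquad a=\sum_{e\in D\setminus C}d(e)=A(D)-A(C).$$
If $C$ is not tight in $d$, then
$$Q(C)=-B(C)<-B(D)\le Q(D),\tag{2}$$
so $\sigma_{C,D}(d)=-1$ and cannot decrease. If $C$ is tight in $d$, it is also tight in $d'$, and at both distance functions
$$Q(C)-Q(D)=-2s+\min\Big\{\frac1{A(C)}-B(D),\ \ \frac1{A(C)}-\frac1{A(C)+a}\Big\}.$$
In passing from $d$ to $d'$, the quantities $s$, $A(C)$ and $B(D)$ do not increase, and $a$ does not decrease. The function $\frac1A-\frac1{A+a}=\frac{a}{A(A+a)}$ is decreasing in $A$ and increasing in $a$. Hence $Q(C)-Q(D)$ does not decrease, and $C$ is protected from $D$.

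Finally, suppose that $D$ overtakes $C$. Then $D\subsetneq C$ and $Q(D,d')\ge Q(C,d')$. By (2), applied at $d'$ with the roles exchanged, $D$ is tight in $d'$. $\square$

**Theorem 3.** *Promoted Cut satisfies the four axioms, Strict Consistency, Continuity and Refinement Order Consistency. At most $n-3$ clusterings overtake $C$ in any $C$-consistent change.*

*Proof.* Order consistency is Lemma 2. By Lemmas 1 and 2, $C$ and the clusterings that overtake it form a chain, which gives the bound $n-3$.

Multiplying $d$ by $\lambda$ divides $Q$ and $T$ by $\lambda$ and multiplies $\Delta$ by $\lambda$, so the measure is scale invariant. It is unchanged when $C$ and $d$ are relabeled together, so it is isomorphism invariant. It is continuous because its two branches agree at $Q=0$.

For richness, let $d=1$ on $C$ and $d=2N^2$ elsewhere. Then $A(C)B(C)<1/2$, so $Q(C)>0$. By Lemma 1(2), no $D\ne C$ is tight, so $Q(D)<0$.

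For strict consistency, let $d'\ne d$ be a $C$-consistent variant of $d$. Neither $A$ nor $B$ increases, and at least one of them decreases. In particular $Q(C,d')\ge Q(C,d)$, which leaves three cases.

- If $Q(C,d)>0$, then $C$ is tight at both ends, and $Q=1/A-2B$ strictly increases. A longest edge of $d$ lies outside $C$, so $\Delta$ does not decrease. Hence $PC$ strictly increases.
- If $Q(C,d)\le 0<Q(C,d')$, then $PC(C,d)\le1<PC(C,d')$.
- If $Q(C,d')\le0$, then at both ends
$$PC=1-\frac BT\cdot\min\Big\{1,\ 2-\frac1{AB}\Big\}.$$
The factor $B/T=B/\big(B+\sum_{e\in C}1/d(e)\big)$ strictly decreases. The second factor does not increase. It is non-negative at $d'$, and it is positive at $d$ because $AB$ is strictly larger there. So the product strictly decreases. $\square$

### 4.3 Promoted Sum

The second measure exchanges the roles of within-cluster and between-cluster edges.

**Definition 10** (Promoted Sum). *The Promoted Sum of $C$ is $PS(C,d)=PC(E\setminus C,\ 1/d)$.*

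This measure ranks clusterings by $\max\{-A,\ 1/B-2A\}$. It is the min-sum objective, with a bonus for tight clusterings.

**Theorem 4.** *Promoted Sum satisfies the four axioms, Strict Consistency, Continuity and Coarsening Order Consistency. At most $n-3$ clusterings overtake $C$ in any $C$-consistent change.*

*Proof.* The function $d'$ is a $C$-consistent variant of $d$ exactly when $1/d'$ is an $(E\setminus C)$-consistent variant of $1/d$. The map $d\mapsto1/d$ is a homeomorphism that respects scaling and relabeling, and complementation reverses inclusion. The arguments of Section 4.2 hold for all non-empty proper subsets of $E$, so each property transfers, with refinements and coarsenings exchanged. In particular, $C$ and the clusterings that overtake it again form a chain. $\square$

This completes the proof of Theorem 2.

For each $q>0$, the measures $PC(C,d^q)$ and $PS(C,d^q)$ have the same properties. The exponent controls how much separation earns a bonus. If $(1+\varepsilon)^q\ge2N^2$, then every $(1+\varepsilon)$-separated clustering has $AB<1/2$ in $d^q$, and so outranks every clustering that is not tight.

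### 4.4 Computational complexity

Both measures can be evaluated in $O(n^2)$ arithmetic operations. They can also be *maximized* over all clusterings in $O(n^3)$ operations.

By Lemma 1(2), every tight clustering is one of the at most $n-2$ non-trivial levels of the single-linkage hierarchy. Let $C_0$ be the 2-clustering given by a minimum cut for the weights $1/d$, which can be found in $O(n^3)$ operations [10]. It minimizes $B$ over all clusterings. So every $C$ that is not tight has $Q(C)=-B(C)\le-B(C_0)\le Q(C_0)$, and it suffices to evaluate $C_0$ and the single-linkage levels. For Promoted Sum, replace $C_0$ by the clustering whose only edge is a shortest edge, which minimizes $A$.

## 5 Optimality of the Order Axioms

### 5.1 Nested Clusterings

We first show that no protection can be added to Theorem 2. The argument is the one behind Kleinberg's theorem [5], applied to a chain.

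**Lemma 3.** *For every scale-invariant and rich measure there is a $K>1$ with the following property. If $C$ is $K$-separated in $d$, then $d$ is a $C$-consistent variant of a distance function at which $C$ is best.*

*Proof.* For each $C$, choose $d_C$ at which $C$ is best, scaled to have minimum $1$. Let $K$ exceed all values of all the $d_C$. If $C$ is $K$-separated in $d$ and $t=\max_{e\in C}d(e)$, then $d\le t\le t\,d_C$ on $C$, and $d\ge Kt\ge t\,d_C$ elsewhere. $\square$

**Theorem 5.** *A scale-invariant and rich measure cannot protect two nested clusterings from each other. Moreover, there is a clustering $C$ and a $C$-consistent change in which at least $n-3$ clusterings overtake $C$.*

*Proof.* Given a chain $C_1,\dots,C_r$, let $d(e)=K^{|\{i\,:\,e\notin C_i\}|}$. Every member of the chain is $K$-separated in $d$. Let $C$ be a member of lowest quality at $d$. By Lemma 3, $d$ arises by a $C$-consistent change from a distance function at which $C$ is best. All other members overtake $C$ in that change. Take $r=2$ for the first claim and $r=n-2$ for the second. $\square$

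Each of our measures protects every crossing pair in both directions, and every nested pair in one direction. By Theorem 5, no measure satisfying the four axioms protects a larger number of ordered pairs.

### 5.2 Crossing Clusterings

Our measures compare crossing clusterings by a sum of powers of distances. We now show that this is forced. An additive form is assumed in the axiomatization of Puzicha et al. [9], whereas here it is a conclusion. We use a classical result.

**Theorem 6** (Debreu, [3]; see also [12]). *Let $r\ge3$, and let $v:(0,\infty)^r\to\mathbf R$ be continuous and strictly increasing in each coordinate. Suppose that whenever $x$ and $x'$ agree in some coordinate, the sign of $v(x)-v(x')$ does not depend on their common value there. Then there are continuous functions $\phi_i$ such that $v(x)\le v(x')$ if and only if $\sum_i\phi_i(x_i)\le\sum_i\phi_i(x'_i)$. Any other such family has the form $\alpha\phi_i+\beta_i$ with $\alpha>0$.*

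**Theorem 7.** *Let $n\ge5$. Let $m$ be continuous, scale invariant, rich and isomorphism invariant, and suppose that it protects every clustering from all those that cross it. Then there are $p\ne0$ and $w>0$ such that $\sigma_{C,D}=\operatorname{sgn}(v_D-v_C)$ for all crossing $C$ and $D$, where*
$$v_C=\Big(w\sum_{e\in C}d(e)^p\Big)^{1/p}\ \text{ if }|C|\ge2,\qquad v_{\{e\}}=d(e).$$

Every $p\ne0$ occurs. By (1) and its dual, $PC(C,d^q)$ has $p=-q$ and $PS(C,d^q)$ has $p=q$, both with $w=1$.

For the rest of Section 5, assume the hypotheses of Theorem 7. A *triangle* is a clustering whose only non-singleton cluster has three points. A *matching* is a clustering that consists of two disjoint edges. We start with three facts about crossing $C$ and $D$.

(i) *The sign $\sigma_{C,D}$ is non-increasing in the distances on $C\setminus D$, non-decreasing in those on $D\setminus C$, and independent of all others.* Monotonicity follows from protection. Shortening an edge of $C\cap D$, or lengthening an edge outside $C\cup D$, is consistent for both clusterings. It therefore decreases neither $\sigma_{C,D}$ nor $\sigma_{D,C}=-\sigma_{C,D}$.

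(ii) *If every edge of $D\setminus C$ is at least $K$ times as long as every edge of $C\setminus D$, then $C\succ D$.* By (i), we may reset the other edges so that $C$ is $K$-separated. Now apply Lemma 3 and protection.

(iii) *If $D$ is a relabeling of $C$, and $d$ is constant on their symmetric difference, then $C\approx D$.* By (i), we may take $d$ constant on $E$ and apply isomorphism invariance.

**Lemma 4.** *Let $F$ be empty or consist of one edge, and let $e\ne e'$ be edges that share no point with an edge of $F$. Then $\sigma_{F\cup\{e\},F\cup\{e'\}}=\operatorname{sgn}(d(e')-d(e))$.*

*Proof.* By (i) and scale invariance, this sign is a non-decreasing function of the ratio $d(e')/d(e)$ alone. Let $S_{e,e'}$ be the set of ratios at which it vanishes. By (iii), $1\in S_{e,e'}$.

As $n\ge5$, at least three edges avoid $F$. For any three of them, transitivity of ties gives $S_{e,e'}\cdot S_{e',e''}\subseteq S_{e,e''}$. Since each set contains $1$, both $S_{e,e'}$ and $S_{e',e''}$ are contained in $S_{e,e''}$. Permuting the edges shows that all these sets equal one set $S$, which is closed under multiplication. By (ii), $S\subseteq[1/K,K]$. Hence $S=\{1\}$. $\square$

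**Lemma 5.** *There are continuous functions $v_C:(0,\infty)^C\to(0,\infty)$, homogeneous of degree one and with $v_{\{e\}}=d(e)$, such that the following hold.*

1. *$\sigma_{C,D}=\operatorname{sgn}(v_D-v_C)$ for all crossing $C$ and $D$.*
2. *Suppose that $C$ and $D$ cross and $C\cap D=\{e\}$. For every choice $x$ of distances on $C\setminus\{e\}$, there is a choice $y$ on $D\setminus\{e\}$ such that $v_C(z,x)=v_D(z,y)$ for all lengths $z$ of $e$.*
3. *Each $v_C$ is strictly increasing in each coordinate.*

*Proof.* Fix the distances on $C$, and let $g\notin C$. Then $C$ crosses $\{g\}$. By (ii) and continuity, some length of $g$ gives $C\approx\{g\}$. There is another edge $g'\notin C$, and the same holds for it. If $g$ and $g'$ are both given such lengths, then $\{g\}\approx\{g'\}$, and the lengths are equal by Lemma 4. So the length is unique and does not depend on $g$. Call it $v_C$.

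By (i), $\sigma_{C,\{g\}}=\operatorname{sgn}(d(g)-v_C)$, and $v_C$ is non-decreasing. By scale invariance it is homogeneous of degree one. These two properties imply continuity, since changing each coordinate by a factor of at most $\lambda$ changes $v_C$ by a factor of at most $\lambda$. Lemma 4 gives $v_{\{e\}}=d(e)$.

For the first claim, the edges outside $C$ form a connected graph on $X$, so they do not all lie in $D$. Choose $g\notin C\cup D$ and set $d(g)=v_D$, which does not affect $\sigma_{C,D}$. Then $D\approx\{g\}$, and so $\sigma_{C,D}=\sigma_{C,\{g\}}=\operatorname{sgn}(v_D-v_C)$.

For the second claim, (ii) and continuity provide a $y$ with $C\approx D$. By (i), the tie holds for every $z$.

For the third claim, first take a matching $\{e,f\}$, and an edge $e'\ne e$ disjoint from $f$. For $z<z'$ and any length $x$ of $f$, Lemma 4 gives
$$v_{\{e,f\}}(z,x)<v_{\{e',f\}}(z',x)=v_{\{e,f\}}(z',x).$$
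So the claim holds for matchings. A triangle and a matching that both contain $e$ cross and share only $e$. By the second claim, it therefore holds for triangles. Finally, let $|C|\ge2$ and $e\in C$. Join $e$ to a point outside its cluster to form a triangle $T_{C,e}$. This triangle crosses $C$ and shares only $e$ with it, so the second claim applies again. $\square$

*Proof of Theorem 7.* It remains to identify the functions of Lemma 5.

*The form of $v_C$ for $|C|\ge3$:* Let $e\in C$, and let $x,x'$ be distances on $C\setminus\{e\}$. Put $D=T_{C,e}$ and choose $y$ with $v_C(\cdot,x)=v_D(\cdot,y)$. Then
$$v_C(z,x)-v_C(z,x')=v_D(z,y)-v_C(z,x'),$$
and by (i) the sign of the right side does not depend on $z$. So Theorem 6 applies to $v_C$. It gives strictly increasing functions $\phi_e$, which we normalize by $\phi_e(1)=0$.

We now use the standard argument for homogeneous means [4]. By homogeneity, the functions $t\mapsto\phi_e(\lambda t)$ represent the same order. Uniqueness and the normalization give
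$$\phi_e(\lambda t)=\alpha(\lambda)\phi_e(t)+\phi_e(\lambda),$$
with $\alpha$ independent of $e$. If $\alpha\equiv1$, each $\phi_e$ is a positive multiple of the logarithm. Otherwise, exchanging $\lambda$ and $t$ gives $(\alpha(\lambda)-1)\phi_e(t)=(\alpha(t)-1)\phi_e(\lambda)$, so each $\phi_e$ is a non-zero multiple of $\alpha-1$. Substituting back shows that $\alpha$ is multiplicative. Being continuous, it is a power function.

Two positive functions that are homogeneous of degree one and induce the same order are proportional. Hence, for some positive weights $w_{C,e}$, either
$$v_C=\Big(\sum_{e\in C}w_{C,e}\,d(e)^{p_C}\Big)^{1/p_C}\ \text{ with }p_C\ne0,\qquad\text{or}\qquad v_C=c_C\prod_{e\in C}d(e)^{w_{C,e}}\ \text{ with }\sum_{e\in C}w_{C,e}=1.$$
In the second case we set $p_C=0$.

*A common exponent:* As a function of $z=d(e)$, $v_C$ is $(wz^p+a)^{1/p}$ or $az^w$, where $p=p_C$, $w=w_{C,e}$ and $a>0$. This function determines $p$. Indeed, if $\eta=z\,\partial_z\log v_C$, then $\eta/(1-\eta)$ is a positive multiple of $z^p$ in both cases. Given $p$, it also determines $w$.

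By Lemma 5(2), crossing clusterings that have at least three edges each and share only $e$ therefore have the same exponent and the same weight on $e$. This applies to any two triangles through $e$, and to $C$ and $T_{C,e}$. Any two triangles are linked by a sequence of triangles in which neighbors share an edge. So $p_C=p$ and $w_{C,e}=w_e$ do not depend on $C$.

*A common weight:* The sum of the weights is the same on all triangles. For $p=0$ it equals $1$, and for $p\ne0$ this follows from (iii) at $d\equiv1$. On any four points $1,2,3,4$, adding the sums for $123$ and $124$ and subtracting those for $134$ and $234$ gives $w_{12}=w_{34}$. So disjoint edges have equal weights. As $n\ge5$, two edges with a common point are both disjoint from some third edge. Thus all weights equal one number $w$.

If $p=0$, a triangle gives $3w=1$, while a triangle together with a disjoint edge gives $4w=1$. Hence $p\ne0$.

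*Clusterings with two edges:* Such a clustering is a matching $C=\{e,f\}$. By Lemma 5(2), applied with triangles through $e$ and through $f$, the quantity $v_C^p-w\,d(e)^p-w\,d(f)^p$ depends on neither $d(e)$ nor $d(f)$. It is homogeneous of degree $p\ne0$, so it is zero. $\square$

### 5.3 Refinements versus Coarsenings

One might hope to protect the finer member of some nested pairs and the coarser member of others. If we set aside the clusterings with a single edge, this is impossible. The sign of $p$ chooses between Definitions 6 and 7.

**Theorem 8.** *Let $m$ and $p$ be as in Theorem 7, and let $D\subsetneq C$ with $|D|\ge2$. If $p<0$, then $m$ does not protect $C$ from $D$. If $p>0$, then $m$ does not protect $D$ from $C$.*

*Proof.* Fix $g\notin C$. The clustering $\{g\}$ crosses both $C$ and $D$.

Suppose that $p<0$, so that $v_C<v_D$ always. Let $D$ be best at $d'$. Then $v_D<d'(g)$. Obtain $d$ by stretching the edges of $D$ by a common factor until $v_D=d'(g)$. At $d$ we have $C\succ\{g\}\approx D$. Since $d'$ is a $C$-consistent variant of $d$, $D$ overtakes $C$.

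Suppose that $p>0$, so that $v_D<v_C$ always. Let $C$ be best at $d'$, and obtain $d$ by shortening $g$ to length $v_C$. At $d$ we have $D\succ\{g\}\approx C$. Since $d'$ is a $D$-consistent variant of $d$, $C$ overtakes $D$. $\square$

Theorem 7 also explains why Theorem 2 omits the locality axiom of [7]. Fix an edge $e=\{x,y\}$. In our setting, locality implies that for partitions $F$ of $X\setminus\{x,y\}$, the comparison of $F$ with $F\cup\{e\}$ depends neither on $F$ nor on the distances within $X\setminus\{x,y\}$.

**Corollary 1.** *For $n\ge6$, no measure as in Theorem 7 is local.*

*Proof.* Let $F\ne F'$ be matchings on the same four points of $X\setminus\{x,y\}$, and suppose that $p<0$. Start from a distance function at which $F$ is best, and make all distances within $X\setminus\{x,y\}$ equal. Using locality and Theorem 7 alternately gives
$$F\succ F\cup\{e\}\succ F'\succ F'\cup\{e\}\succ F,$$
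a contradiction. If $p>0$, start with $F\cup\{e\}$ best, and all four comparisons are reversed. $\square$

## 6 Protecting Only the Best Clustering

Kleinberg's axiom concerns only the winner. For that weaker kind of protection, we can settle the question for every pattern of protected pairs that does not depend on the names of the points.

**Definition 11** (Top Protection). *Let $R$ be a set of ordered pairs of distinct clusterings. A measure top-protects $R$ if $m(C,d')>m(D,d')$ whenever $(C,D)\in R$ and $d'$ is a $C$-consistent variant of a distance function at which $C$ is best.*

**Definition 12** (Bounded Cycle). *A cycle of $R$ is a sequence $C_0,C_1,\dots,C_t=C_0$ with $t\ge2$, repetitions allowed, in which each $(C_i,C_{i+1})$ is a nested pair belonging to $R$. It is bounded if some member is contained in all the others, and some member contains all the others.*

**Theorem 9.** *Let $R$ be closed under relabeling of $X$. Some measure satisfying the four axioms top-protects $R$ if and only if $R$ has no bounded cycle.*

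*Proof. Necessity:* Suppose that $m$ satisfies the four axioms and top-protects $R$, and that $R$ has a bounded cycle. Index the cycle so that $C_0=C_t$ is its smallest member and $C_r$ its largest, with $0<r<t$. Let $K$ be as in Lemma 3. We construct $d_0,\dots,d_t=d_0$ such that for each $i<t$,

(a) $C_i$ is $K$-separated in $d_i$, and

(b) $d_i$ is a $C_{i+1}$-consistent variant of $d_{i+1}$.

Lemma 3, top protection and Consistency then give
$$m(C_i,d_i)>m(C_{i+1},d_i)\ge m(C_{i+1},d_{i+1})$$
all the way around the cycle, which is impossible.

Let $\psi_j:E\to\{-1,0,1\}$ equal $-1$ on $C_j\cap C_{j+1}$, equal $1$ outside $C_j\cup C_{j+1}$, and vanish elsewhere. Since the pair is nested, $\psi_j(f)-\psi_j(e)\ge1$ for $e\in C_j$ and $f\notin C_j$. Put $Y=3^{t+1}$. For $i<t$, let $d_i=K^{u_i}$, where $u_i=-2Y-1$ on $C_0$, $u_i=2Y+1$ outside $C_r$, and on $C_r\setminus C_0$,
$$u_i=\begin{cases}-Y+\sum_{j=i}^{r-1}3^{t-j}\psi_j&\text{if }0\le i<r,\\[2pt] \phantom{-}Y+\sum_{j=i}^{t-1}3^{t-j}\psi_j&\text{if }r\le i<t.\end{cases}$$
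These values lie in $[-2Y,0]$ in the first case and in $[0,2Y]$ in the second.

For (a), let $e\in C_i$ and $f\notin C_i$. If both edges lie in $C_r\setminus C_0$, then
$$u_i(f)-u_i(e)\ge3^{t-i}-2\sum_{j=i+1}^{t-1}3^{t-j}\ge1.$$
Otherwise $e\in C_0$ or $f\notin C_r$, and the difference is again at least $1$.

For (b), only the edges of $C_r\setminus C_0$ change. If $i\notin\{r-1,t-1\}$, then on these edges $u_i-u_{i+1}=3^{t-i}\psi_i$, which is non-positive on $C_{i+1}$ and non-negative elsewhere. If $i=r-1$, these edges lie in $C_{i+1}$, and $u_{r-1}\le0\le u_r$ on them. If $i=t-1$, they lie outside $C_{i+1}$, and $u_{t-1}\ge0\ge u_0$ on them.

*Sufficiency:* Suppose that $R$ has no bounded cycle. Call $(C,d)$ a *state* if $C$ is $2$-separated in $d$. We allow two kinds of moves between states.

- A *weakening* goes from $(C,d)$ to $(C,\tilde d)$, where $d$ is a $C$-consistent variant of $\tilde d$.
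- A *switch* goes from $(C,d)$ to $(D,d)$, where $(C,D)\in R$. Both clusterings are $2$-separated in $d$, so they are nested.

We claim that the number of switches in a walk from a given state $(C,d)$ is bounded. After a weakening, the longest edge is a between-cluster edge and the shortest is a within-cluster edge. So the former has not grown and the latter has not shrunk. All distances along the walk therefore stay in $[\min d,\max d]$.

Replace each distance function $\tilde d$ on the walk by $u=\lfloor\log_2\tilde d\rfloor$. Only finitely many rounded states are possible. Rounding preserves the inequalities that define a weakening, and in each state it keeps the within-cluster edges strictly below the between-cluster edges. If a walk has more switches than there are rounded states, then two switches start from the same rounded state. We obtain a closed walk of rounded states that contains a switch, and its clusterings form a cycle of $R$.

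Let $h$ be the largest value of a within-cluster edge anywhere on this closed walk, and let it be attained in the state $(G,u)$. Let $f\notin G$, so that $u(f)>h$. Follow the closed walk backwards from this state. As long as the value of $f$ exceeds $h$, it is a between-cluster edge, so undoing a move cannot lower its value. Thus $f$ stays above $h$ and belongs to no clustering on the walk. Hence $G$ contains all these clusterings. The symmetric argument, starting from the smallest value of a between-cluster edge, gives a member contained in all of them. The cycle is bounded, and this contradiction proves the claim.

Now let $m(C,d)=0$ if $(C,d)$ is not a state. Otherwise, let $m(C,d)$ be one more than the largest number of switches in a walk from $(C,d)$.

Scaling and relabeling map walks to walks, so $m$ satisfies both invariance axioms. If $(C,d)$ is a state and $d'$ is a $C$-consistent variant of $d$, then $(C,d')$ is a state with a weakening to $(C,d)$. So $m$ is consistent. If $d=1$ on $C$ and $d=2$ elsewhere, only $C$ has positive quality, so $m$ is rich.

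Finally, suppose that $C$ is best at $d$, that $d'$ is a $C$-consistent variant of $d$, and that $(C,D)\in R$. Then $m(C,d)>0$, so $(C,d)$ and $(C,d')$ are states. Either $(D,d')$ is not a state, or a switch leads to it from $(C,d')$. In both cases $m(C,d')>m(D,d')$. $\square$

Kleinberg's obstruction is the bounded cycle of length two, and Theorem 9 shows that there are others. Let $n\ge5$, and describe a clustering by its non-singleton clusters. The relabelings of the four steps
$$12\ \to\ 123\ \to\ 1234\ \to\ 12|34\ \to\ 12$$
cannot all be top-protected, although they contain no cycle within a single chain. In contrast, the relabelings of the four steps
$$123\ \to\ 1234\ \to\ 12|34\ \to\ 125|34\ \to\ 125$$
can all be top-protected. They do contain a cycle, obtained by repeating the steps with $3$ and $5$ exchanged. But every cycle visits both a triangle and a matching, and nothing finer, so none is bounded.

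## 7 Conclusions

Passing from clustering functions to quality measures does not require giving up Kleinberg's comparison of a clustering with its rivals. The axioms of Ackerman and Ben-David are compatible with that comparison for every crossing pair, and for one direction of every nested pair, throughout the ranking. No further pair can be added. When only the winner is protected, bounded cycles are the only obstruction.

We offer Promoted Cut and Promoted Sum as witnesses to these facts, and make no claim about their performance in practice. On data with no tight clustering, they inherit the biases of the cut and min-sum objectives. Theorem 7 shows that a continuous measure cannot avoid such sums while protecting all crossing pairs. It remains open which patterns can be protected throughout the ranking when some crossing pairs are left out.

## References

- [1] M. Ackerman and S. Ben-David. "Axioms of Clustering via Quality Measures." Manuscript, 2011. Conference version: "Measures of Clustering Quality: A Working Set of Axioms for Clustering," *NIPS* 21, 2008.
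- [2] V. Cohen-Addad, V. Kanade, and F. Mallmann-Trenn. "Clustering Redemption: Beyond the Impossibility of Kleinberg's Axioms." *NeurIPS* 31, 2018.
- [3] G. Debreu. "Topological Methods in Cardinal Utility Theory." In *Mathematical Methods in the Social Sciences*, 16-26. Stanford University Press, 1960.
- [4] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, Chapter III. Cambridge University Press, 1934.
- [5] J. Kleinberg. "An Impossibility Theorem for Clustering." *NIPS* 15, 2002.
- [6] D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. "Hierarchical Clustering Can Jointly Satisfy Richness, Consistency, and Scale Invariance." arXiv:2609.11173, 2026.
- [7] T. van Laarhoven and E. Marchiori. "Axioms for Graph Clustering Quality Functions." *Journal of Machine Learning Research* 15, 2014.
- [8] L. Lenssen and E. Schubert. "Clustering by Direct Optimization of the Medoid Silhouette." arXiv:2209.12553, 2022.
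- [9] J. Puzicha, T. Hofmann, and J. Buhmann. "A Theory of Proximity Based Clustering: Structure Detection by Optimization." *Pattern Recognition* 33, 2000.
- [10] M. Stoer and F. Wagner. "A Simple Min-Cut Algorithm." *Journal of the ACM* 44(4), 1997.
- [11] T. Vecchiato and S. Bruch. "Neighborhood Stability as a Measure of Nearest Neighbor Searchability." arXiv:2602.16673, 2026.
- [12] P. Wakker. *Additive Representations of Preferences*, Chapter III. Kluwer, 1989.
- [13] R. Bosagh Zadeh and S. Ben-David. "A Uniqueness Theorem for Clustering." *UAI*, 2009.
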